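\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage,natbib}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf\LARGE\hrule height5pt \vskip 4mm
Sub-Alphabet Dirichlet Coding in Constant Time
\vskip 4mm \hrule height2pt}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace{-4em}
\begin{abstract}
We determine how closely a coder that spends constant time per symbol can compete, uniformly in the sequence length, with a Sequential Dirichlet Coder that is told which symbols will occur.
Every bound on the extra code length that depends only on the alphabet sizes, and that some coder attains, can be attained to within $\eps$ bits in total using $O(1)$ finite-precision operations per symbol in the worst case.
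We also show that the Sequential Sub-Alphabet Estimator itself can be evaluated exactly with $O(1)$ arithmetic operations per symbol.
These results remove the $\log_2 n$ term from the bound of Veness and Hutter for Sparse Sequential Dirichlet Coding, and replace its other term by one that cannot be uniformly improved.
\end{abstract}

\section{Introduction}

Consider compressing the output $x_{1:n}$ of a memoryless source when all we know about its alphabet $\cA$ is that it lies inside a larger set $\cX$.
A coder that is told $\cA$ can use the Sequential Dirichlet Estimator of \citet{kt},
\[
\rho_{\cA}(x_{1:n}) := \prod_{i=1}^n \frac{|\{j<i : x_j=x_i\}|+\frac12}{i-1+\frac{|\cA|}{2}},
\]
whose redundancy \citep{tsw} is at most
\begin{equation}\label{eq:kt}
\tfrac{|\cA|-1}{2}\log_2 n+|\cA|-1 .
\end{equation}
A coder that is not told $\cA$ pays some overhead beyond $-\log_2\rho_{\cA}(x_{1:n})$.
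The Sequential Sub-Alphabet Estimator of \citet{tsw} averages $\rho_{\cA}$ over the subsets of $\cX$, and its overhead is at most
\begin{equation}\label{eq:tsw}
\log_2|\cX|+\log_2\binom{|\cX|}{|\cA|}.
\end{equation}
\citet{fs} study such mixtures with a general prior on $|\cA|$.
The usual evaluation sums over the possible sizes of $\cA$, and takes $O(|\cX|)$ time per symbol.
\citet{vh} reduce this to $O(1)$ time and $O(|\cA|)$ space with Sparse Sequential Dirichlet Coding.
Their main theorem bounds its overhead by
\begin{equation}\label{eq:vh}
\log_2 n+|\cA|\log_2|\cX| .
\end{equation}

The closest later work is the constant-time estimator of \citet{hutter}.
Its redundancy bound adapts to the individual symbol counts, and contains a term $\frac32k\ln\ln(2n/k)$ when $k$ distinct symbols occur.
Neither fast method has bounded overhead.
On a constant string, where $\rho_{\cA}=1$, the first assigns probability $1/(n|\cX|)$, and the second at most $\prod_{t<n}\big(1+\frac{1}{t\ln(t+1)}\big)^{-1}\to0$.
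Codes that adapt to the number of distinct symbols are also given by \citet{stw} and \citet{shamir}.
Recently \citet{feder} proved first-order optimality of a layered mixture on Zipf sources, which is a different benchmark from ours.

This paper shows that speed need not be paid for in overhead.
For any prior $w$ on alphabet sizes and any $\eps>0$, we construct a distribution $\xi$ with
\[
-\log_2\xi(x_{1:n})\le \log_2\binom{|\cX|}{|\cA|}+\log_2\frac1{w_{|\cA|}}+\eps-\log_2\rho_{\cA}(x_{1:n})
\]
for all $\cA$, all $n$ and all $x_{1:n}\in\cA^n$.
It needs $O(1)$ worst-case time per symbol, with rounding taken into account, and $O(|\cA|)$ working space.
It also reads a fixed table, of size $O(1/\eps)$ for simple priors such as the uniform one and $O(|\cX|+1/\eps)$ for arbitrary priors.
Up to $\eps$, no coder has a length-independent overhead better than these.
In exact arithmetic we obtain $\eps=0$ for a broad class of priors, including the one behind Equation~\ref{eq:tsw}.

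\section{Preliminaries}

Write $D:=|\cX|\ge2$ and $m^{\underline k}:=m(m-1)\cdots(m-k+1)$.
A string of length $n$ with $k$ distinct symbols is in \emph{state} $(n,k)$, and $n_\sigma$ is the number of times $\sigma$ occurs in it.
A coding distribution $\xi$ gives the empty string probability $1$ and satisfies $\xi(x)=\sum_\sigma\xi(x\sigma)$.
Arithmetic coding turns it into a code with lengths below $-\log_2\xi(x)+2$.
We set $\rho_{\cA}(x)=0$ when $x\notin\cA^*$.

\paragraph{Overhead.}
We say that $\xi$ \emph{has overhead} $r$ if $-\log_2\xi(x)\le r(|\cA|)-\log_2\rho_{\cA}(x)$ for all non-empty $\cA\subseteq\cX$ and all $x\in\cA^*$.
For weights $w_1,w_2,\ldots\ge0$, define
\[
\xi_w:=\sum_{\emptyset\ne\cA\subseteq\cX}w_{|\cA|}\binom{D}{|\cA|}^{-1}\rho_{\cA},
\qquad r_w(m):=\log_2\binom Dm+\log_2\frac1{w_m}.
\]
Any $\xi\ge\xi_w$ has overhead $r_w$.
A standard singularity argument gives the converse.

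\begin{lem}\label{lem:kraft}
If $\xi$ has overhead $r$ and $w_m:=\binom Dm2^{-r(m)}$ for $m\le D$, then $\xi\ge\xi_w$. In particular,
\begin{equation}\label{eq:kraft}
\sum_{m=1}^D\binom Dm2^{-r(m)}\le1 .
\end{equation}
\end{lem}
\begin{proof}
Under $\rho_{\cA}$, a given symbol of $\cA$ is missing from the first $t$ positions with probability $\prod_{i=0}^{t-1}(1-1/(|\cA|+2i))\to0$.
Group the length-$t$ extensions $x'$ of $x$ by the set of symbols they use:
\[
\xi(x)\ge\sum_{\cA}2^{-r(|\cA|)}\sum_{x'\text{ using exactly }\cA}\rho_{\cA}(x').
\]
The right side tends to $\xi_w(x)$ as $t\to\infty$. Taking $x$ empty gives Equation~\ref{eq:kraft}.
\end{proof}

\paragraph{Escape Coders.}
The \emph{pattern} of $x_{1:n}$ is the binary string that marks first occurrences (\emph{escapes}) by $1$ and repeats by $0$.
A distribution on patterns defines a coder as follows.
If in state $(n,k)$ it predicts an escape with probability $\alpha$, then each unseen symbol receives $\alpha/(D-k)$ and a seen symbol $\sigma$ receives $(1-\alpha)(2n_\sigma+1)/(2n+k)$.
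The coder uses $\alpha=1$ at the start and $\alpha=0$ once $k=D$.
\citet{vh} take $\alpha=1/(n+1)$, and we change only this choice.

Let $P_m$ be the pattern distribution that escapes with probability $(m-k)/(m+2n)$.
For a prior $w$ on the positive integers, let $Q:=\sum_mw_mP_m$ and
\[
L_{n,k}(m):=\frac{m^{\underline k}}{m(m+2)\cdots(m+2n-2)},\qquad V_{n,k}:=\sum_mw_mL_{n,k}(m).
\]
In state $(n,k)$ the posterior probability of $m$ is $w_mL_{n,k}(m)/V_{n,k}$, and $Q$ escapes with probability $\alpha_{n,k}:=V_{n+1,k+1}/V_{n,k}$.
These formulas and the next lemma are the usual description of a mixture of symmetric Dirichlet models \citep{fs,mh}.

\begin{lem}\label{lem:escape}
If a pattern distribution is at least $cQ$, its coder is at least $c\,\xi_w$.
If $w$ is supported on $\{1,\dots,D\}$, the coder of $Q$ equals $\xi_w$.
\end{lem}
\begin{proof}
Multiply the $P_m$-probability of the pattern of $x$ by the factors $1/(D-k)$ and $(2n_\sigma+1)/(2n+k)$ met along $x$.
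In terms of the final state and counts, the result is $L_{n,k}(m)\prod_\sigma(2n_\sigma-1)!!/D^{\underline k}$, with the product over seen symbols.
For $m\le D$ this is the average of $\rho_{\cA}(x)$ over $|\cA|=m$, since a fraction $m^{\underline k}/D^{\underline k}$ of these sets contain the symbols of $x$.
Sizes $m>D$ and the rule at $k=D$ can only add probability, and add none in the second case.
\end{proof}

We will twice use the following identity, which is immediate from the definition:
\begin{equation}\label{eq:shift}
(m+2-k)(m+1-k)(m+2n)\,L_{n,k}(m+2)=m(m+1)(m+2)\,L_{n,k}(m).
\end{equation}

\paragraph{Cost.}
Like \citet{vh}, we count the work needed to compute the probability of the next observed symbol and update the model, and charge $O(1)$ for accessing a count.
Section~\ref{sec:exact} counts exact arithmetic operations.
Section~\ref{sec:block} counts operations on \emph{words}, meaning integers and floating-point numbers of $O(\log(nD/\eps))$ bits.

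\section{Recursive Sub-Alphabet Distribution}\label{sec:exact}

Our first rule stores one number in addition to the counts, and needs no precomputation.

\begin{defn}\label{def:rec}
The Recursive Sub-Alphabet distribution is the following escape coder.
After the first symbol, set $z_1:=2/3$. In state $(n,k)$, compute
\[
z_2:=\frac{2k+(2k-1)z_1}{4n+1},\quad
z_3:=\frac{(2k+2)z_1+(2k-1)z_2}{4n+3},\quad
\alpha:=\frac{(2k-1)(z_1+z_2)}{4n}.
\]
Replace $z_1$ by $(z_2+z_3)/(z_1+z_2)$ after an escape, and by $(z_1-z_3)/(1-z_2)$ after a repeat.
\end{defn}

\paragraph{Computational Properties.}
Each symbol costs a fixed number of arithmetic operations, and a string in $\cA^*$ requires $O(|\cA|)$ stored numbers.

\paragraph{Analysis.}
The rule is exact Bayesian inference under the prior $w_m=\frac1{2m-1}\binom{2m}m4^{-m}$.
This prior comes from the family used by \citet{gnedin} to obtain closed-form predictions for Dirichlet parameter $1$.
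Here the parameter is $\frac12$, and a recursion takes the place of the closed form.

\begin{thm}\label{thm:rec}
The distribution $\xi$ of Definition~\ref{def:rec} has overhead $r_w$ for this prior. Hence, for all $\cA\subseteq\cX$, all $n$ and all $x_{1:n}\in\cA^n$,
\[
-\log_2\xi(x_{1:n})\le\log_2\binom{|\cX|}{|\cA|}+\tfrac32\log_2|\cA|+2-\log_2\rho_{\cA}(x_{1:n}).
\]
\end{thm}
\begin{proof}
We have $\sum_mw_mz^m=1-\sqrt{1-z}$ and the Beta integral
\[
\frac1{m(m+2)\cdots(m+2n-2)}=\frac1{2^{n-1}(n-1)!}\int_0^1z^{m-1}(1-z^2)^{n-1}dz .
\]
Differentiating the generating function $k$ times gives, for $1\le k\le n$,
\[
V_{n,k}=\frac{\prod_{i=1}^{k-1}(i-\frac12)}{2^n(n-1)!}\int_0^1f_{n,k}(z)\,dz,
\qquad f_{n,k}(z):=z^{k-1}(1-z)^{n-k-1/2}(1+z)^{n-1}.
\]
Let $z_j$ be the $j$th moment of the density proportional to $f_{n,k}$. In state $(1,1)$ we have $z_1=2/3$.
The function $z^{j+1}(1-z^2)f_{n,k}$ vanishes at $0$ and $1$, and has derivative
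\[
z^jf_{n,k}(z)\left[k+j+(k-\tfrac12)z-(2n+j+\tfrac12)z^2\right].
\]
Integrating for $j=0,1$ gives the stated formulas for $z_2$ and $z_3$.
The relations $f_{n+1,k+1}=z(1+z)f_{n,k}$ and $f_{n+1,k}=(1-z^2)f_{n,k}$ give the two updates of $z_1$, and the first also gives $\alpha=\alpha_{n,k}$.
So $\xi\ge\xi_w$ by Lemma~\ref{lem:escape}.
Finally, $\binom{2m}m4^{-m}\ge1/(2\sqrt m)$ implies $w_m\ge1/(4m^{3/2})$.
\end{proof}

Replacing integration by parts with summation by parts, in the manner of creative telescoping \citep{zeil}, handles many other priors.

\begin{thm}\label{thm:hyper}
Let $w$ be a positive prior on $\{1,\dots,D\}$ with $\psi(m)w_{m+1}=\phi(m)w_m$ for $1\le m<D$, where $\phi$ and $\psi$ are polynomials of bounded degree and $\phi$ has no integer root below $-2$.
Then $\xi_w$ can be evaluated exactly with $O(1)$ arithmetic operations per symbol and $O(1)$ stored numbers besides the counts.
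The algorithm starts from $O(1)$ data-independent constants, computed once in $O(D)$ operations.
\end{thm}
\begin{proof}
In state $(n,k)$, put $F(m):=w_mL_{n,k}(m)$ and $G(m):=F(m)/(m+2n)=w_mL_{n+1,k}(m)$.
Write $F_j:=\sum_mm^jF(m)$ and $G_j:=\sum_mm^jG(m)$, and let $d:=3+2\max(\deg\phi,\deg\psi)$.
We store $F_0,\dots,F_{d-1}$ and the values of $F$ at $1,2,D-1,D$.
For the three states with $1\le n\le2$, these are precomputed.

Suppose $n\ge2$, and define
\begin{align*}
T(m)&:=m(m+1)(m+2)\phi(m)\phi(m+1),\\
S(m)&:=(m-k)(m-k-1)(m+2n)\psi(m-2)\psi(m-1).
\end{align*}
Equation~\ref{eq:shift} gives $S(m+2)G(m+2)=T(m)G(m)$ for $1\le m\le D-2$.
Polynomial division gives $T(m)-S(m)=T(-2n)+(m+2n)Z(m)$ with $\deg Z<d$.
Summing $(T-S)G$ over $1\le m\le D$ therefore yields
\[
T(-2n)\,G_0+\sum_mZ(m)F(m)=(TG)(D-1)+(TG)(D)-(SG)(1)-(SG)(2).
\]
Since $T(-2n)\ne0$, this determines $G_0$ from the stored numbers.
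Then $G_{j+1}=F_j-2nG_j$ determines $G_1,\dots,G_d$, and $\alpha_{n,k}=(G_1-kG_0)/F_0$.
The new $F_j$ is $G_j$ after a repeat and $G_{j+1}-kG_j$ after an escape.
The four stored values of $F$ are multiplied by $1/(m+2n)$ or $(m-k)/(m+2n)$ respectively.
Lemma~\ref{lem:escape} completes the proof.
\end{proof}

\paragraph{Discussion.}
Taking $\phi=\psi=1$ gives the Sequential Sub-Alphabet Estimator, and so Equation~\ref{eq:tsw}, at constant cost per symbol.
Truncated geometric, binomial and Poisson priors are also covered.
With Equation~\ref{eq:kt}, Theorem~\ref{thm:rec} bounds the total coding redundancy by
\[
\tfrac{|\cA|-1}2\log_2n+\log_2\binom{|\cX|}{|\cA|}+\tfrac32\log_2|\cA|+|\cA|+3,
\]
whereas the coefficient of $\log_2n$ in \citet{vh} is $(|\cA|+1)/2$.
Both recursions involve subtraction, and we do not claim that they are stable under rounding.
The next section handles rounding and arbitrary priors together.

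\section{Blockwise Sub-Alphabet Distribution}\label{sec:block}

We now compute a few posterior moments from time to time, spreading the work over a block of symbols, and predict from the most recent moments available.

Call $w$ \emph{tractable} if the power sums $\sum_{m\le t}m^jw_m$, for $0\le j\le180$, can be obtained to $b$ binary places with $(b+\log t)^{O(1)}$ operations on $O(1)$ words, whenever $b+\log t$ is at most of the order of the word length.
By Faulhaber's formula, the uniform prior on $\{1,\dots,D\}$ is tractable, as is the prior $\pi_m:=2^{-2i-1}$ for $2^i\le m<2^{i+1}$, $i\ge0$.
Other priors will be handled by tabulating their power sums.

Fix a tractable $w$ and $0<\eps\le1$.
Replacing $w$ by $(1-\eps/4)w+(\eps/4)\pi$ costs at most $\eps/2$ bits and ensures that
\begin{equation}\label{eq:floor}
w_m\ge\eps/(8m^2)\qquad\text{for all }m\ge1 .
\end{equation}
Below, $Q$, $V_{n,k}$ and the posterior expectation $\E$ refer to this modified prior.
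Let $N_0:=\lceil K\eps^{-1/2}\rceil$, where $K$ is a sufficiently large absolute constant.
No implied constant depends on $n$, $k$, $D$ or $\eps$, and those in error bounds do not depend on $K$.

Set $n_1:=N_0$, $B_i:=\lfloor n_i^{1/4}\rfloor$, $n_{i+1}:=n_i+B_i$ and $\delta_i:=n_i^{-3}$.
Block $i$ consists of the pattern bits $y_i$ at positions $n_i+1,\dots,n_{i+1}$.
For a binary string $y$ of length $s$ with $t$ ones, Laplace's rule assigns probability $R(y):=1/\big((s+1)\binom st\big)$.

In state $(n,k)$, reparameterize $m$ by $v=v(m):=n/(m+2n)$.
In a later state $(n+s,k+t)$, the probability of a repeat under $P_m$ is
\[
q_{s,t}(v):=\frac{(2n+2s+k+t)\,v}{n+2sv}.
\]
For a continuation $y$ of the pattern, let $\ell_y(v)$ be the product of the factors $q_{s,t}(v)$ or $1-q_{s,t}(v)$ along $y$.
When $n=n_i$, the conditional probability of $y$ under $Q$ is $Q_i(y):=\E\,\ell_y(v)$.

For $v\in[0,\frac12]$ and $z=\sqrt{1-2v}$, the map $v\mapsto2z^2/(1+z)$ has derivative $-2(2+z)/(1+z)^2\le-\frac32$.
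Its inverse $\bar v:[0,1]\to[0,\frac12]$ is thus $1$-Lipschitz.
We will see that the posterior concentrates near $\bar v(k/n)$.

\begin{defn}\label{def:block}
In the state $(n,k)$ with $n=n_i$, choose $v_0\in[0,v(k)]$ within $n^{-1/2}$ of $\bar v(k/n)$, and numbers $\nu_j=\E(v-v_0)^j+O(n^{-11})$. Put
\[
W_i(y):=\sum_{j=0}^{30}\frac{\ell_y^{(j)}(v_0)}{j!}\,\nu_j+2\delta_iR(y).
\]
The Blockwise Sub-Alphabet distribution is the escape coder whose pattern distribution follows $Q$ up to time $n_1$, and gives a prefix $y$ of block $i$ the conditional probability
\[
C_i(y):=\frac1{1+3\delta_i}\left(\frac{W_{i-1}(y_{i-1}y)}{W_{i-1}(y_{i-1})}+3\delta_iR(y)\right).
\]
For $i=1$, the ratio involving $W_{i-1}$ is replaced by $Q_1(y)$.
\end{defn}

Since $\ell_{y0}+\ell_{y1}=\ell_y$ and $R(y0)+R(y1)=R(y)$, we have $W_i(y0)+W_i(y1)=W_i(y)$.
Lemma~\ref{lem:local} shows that $W_i$ is positive on the strings used, so each $C_i$ is a distribution.

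\paragraph{Computational Properties.}
The moments in $W_i$ are first needed in block $i+1$, so we have $B_i$ steps in which to find them.
To show that this is enough, we first describe the likelihood.
In the next two lemmas, $1\le k\le n\le N$ and $N\ge N_0$.
We regard $L:=L_{n,k}$ as a function of real $m\ge k$, with supremum $L^*$.
Put $m=e^\theta$ and $g(\theta):=\ln L(m)$.
With $a_i:=m/(m-i)\ge1$ for $0\le i<k$, and $b_i:=m/(m+2i)\le1$ for $0\le i<n$,
\begin{equation}\label{eq:concave}
g'=\sum a_i-\sum b_i,\qquad I:=-g''=\sum a_i(a_i-1)+\sum b_i(1-b_i)\ge0 .
\end{equation}

\begin{lem}\label{lem:like}
\begin{enumerate}
\item[(a)] $V_{n,k}\ge N^{-7}L^*$, and $|L(m)-L(M)|\le6n^2L^*/M$ whenever $m\ge M\ge3n^2$.
\item[(b)] If $n\ge N_0$, then $\bar v(k/n)$ is within $2/n$ of $[0,v(k)]$, and the posterior probability that $|v-\bar v(k/n)|\ge\frac12n^{-3/8}$ is at most $n^7\exp(-n^{1/4}/2)$.
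\end{enumerate}
\end{lem}
\begin{proof}
(a) For $m\ge3n^2$ we have
\[
1-\frac{3n^2}{2m}\le m^{n-k}L(m)=\frac{\prod_{i<k}(1-i/m)}{\prod_{i<n}(1+2i/m)}\le1,
\]
and so $L(m)\le(3n^2)^{k-n}\le2L(3n^2)$.
For all $m\ge k$ we also have $L(\lceil m\rceil)\ge L(m)\,m/(m+2n)\ge L(m)/(3n)$.
Hence some integer $m\le3n^2$ has $L(m)\ge L^*/(6n)$.
Equation~\ref{eq:floor} then gives $V_{n,k}\ge\eps L^*/(432n^5)\ge N^{-7}L^*$.
If $k=n$, then $L^*=1$ and the second claim follows from the display.
If $k<n$, both $L(m)$ and $L(M)$ are at most $M^{k-n}\le(3n^2/M)(3n^2)^{k-n}\le6n^2L^*/M$.

(b) Let $m_*\in[k,\infty]$ maximize $L$, and put $\theta_*:=\ln m_*$ and $v_*:=v(m_*)$.
If $k=n$, then $m_*=\infty$, $g'(\infty)=0$ and $v_*=0=\bar v(1)$.
Otherwise $m_*$ is finite. Let $z:=\sqrt{1-2v_*}=\sqrt{m_*/(m_*+2n)}$.
By Equation~\ref{eq:shift}, $L(m_*+2)\le L(m_*)$ implies $z\le1-k/(m_*+2)$.
If $m_*\ge k+2$, then $L(m_*-2)\le L(m_*)$ likewise implies $z\ge1-k/(m_*-1)$.
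Whether or not $m_*\ge k+2$, we get $|k-m_*(1-z)|\le2$.
Since $m_*(1-z)=2nz^2/(1+z)$, it follows that $|v_*-\bar v(k/n)|\le2/n$.

Next, $|dv/d\theta|=nm/(m+2n)^2\le\frac18$, and
\[
I\ge\sum_{i<n}\frac{2im}{(m+2n)^2}=(n-1)\left|\frac{dv}{d\theta}\right| .
\]
Integrating away from the maximizer gives $|g'|\ge(n-1)|v-v_*|$.
Integrating again, with $|d\theta|\ge8|dv|$, gives $g(\theta_*)-g(\theta)\ge4(n-1)(v-v_*)^2$.
By (a) with $N=n$, the posterior probability of $m$ is at most $n^7w_m\exp(-4(n-1)(v-v_*)^2)$.
Sum this over $|v-v_*|\ge\frac12n^{-3/8}-2/n$.
\end{proof}

The next proof groups nearby terms of a sum and uses only their moments, as in the fast multipole method \citep{gr}.

\begin{lem}\label{lem:moments}
The moments $\E v^j$, $j\le30$, can be computed to within $O(N^{-11})$ using $O(N^{1/4})$ operations and $O(1)$ words.
\end{lem}
\begin{proof}
Let $f:=Lv^j$. By Lemma~\ref{lem:like}(a), it suffices to find $\sum_mw_mf(m)$ to within $O(N^{-18}L^*)$ for each $0\le j\le30$.
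With $M:=N^{20}$, the same lemma and $v(M)\le n/M$ let us replace the terms $m>M$ by $f(M)\sum_{m>M}w_m$.

\emph{Evaluation.}
We have $L(m)=2^{-n}\Gamma(m+1)\Gamma(m/2)/\big(\Gamma(m-k+1)\Gamma(m/2+n)\big)$.
Raise each argument by $\lceil N^{1/10}\rceil$ using $\Gamma(x+1)=x\Gamma(x)$, and take a bounded number of terms of Stirling's series.
For $k\le m\le M$, this evaluates $\ln L$ and any fixed number of its derivatives to within any fixed power of $1/N$, in $N^{1/10}(\log N)^{O(1)}$ operations.

\emph{Localization.}
The chord slopes of $g$ between consecutive integers $m$ are non-increasing.
Bisection on their signs finds an integer $\hat m\in[k,M]$ where $L$ is at least half its maximum over these integers, because errors of $1/N$ in the slopes cost at most $(\ln M)/N$ in $g$.
Thus $L(\hat m)\ge L^*/(12n)$.
Two more bisections find integers $m_-\le\hat m\le m_+$ such that $L\ge\frac12N^{-18}L(\hat m)$ on $[m_-,m_+]$, and $L\le2N^{-18}L(\hat m)$ at the other integers of $[k,M]$.
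We discard the latter.

Put $H:=1+|g'|+\sqrt I$. All integrals below are over $\theta\in[\ln m_-,\ln m_+]$.
This interval has length $O(\log N)$, and the concave function $g$ varies by $O(\log N)$ on it. So $\int(1+|g'|)=O(\log N)$.
Since $|g'|\le n^2$, we also have $\int I/(1+|g'|)\le2\ln(1+n^2)$.
By Cauchy--Schwarz, $\int\sqrt I=O(\log N)$, and hence
\begin{equation}\label{eq:H}
\textstyle\int H=O(\log N).
\end{equation}

\emph{Expansion.}
Fix $m$, and let $\zeta$ be complex with $|\zeta|\le1/(4H)$.
Each $c\in\{a_i,b_i\}$ satisfies $c\le1+\sqrt I\le H$.
The derivative of $\ln(1+c\zeta)-c\ln(1+\zeta)$ is $c(1-c)\zeta/((1+c\zeta)(1+\zeta))$, so this difference has modulus at most $|c(c-1)||\zeta|^2$.
By Equation~\ref{eq:concave},
\[
\left|\ln\frac{L(m(1+\zeta))}{L(m)}\right|
=\left|\sum\ln(1+a_i\zeta)-\sum\ln(1+b_i\zeta)\right|
\le2|g'||\zeta|+I|\zeta|^2\le1 .
\]
Also $|v|\le1$ on this disc, so $|f|\le eL^*$ there.
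Let $\tau:=N^{-1/10}$.
By Cauchy's estimate, the Taylor polynomial of $f$ at $m$ of degree $180$ has error $O(N^{-18}L^*)$ on the cell $[m,m(1+\tau/H)]$.
Knowing $H$ to within a factor of $2$ is enough for this.

Cover the integers of $[m_-,m_+]$ by such cells, starting each at the first uncovered integer and cutting the last at $m_+$.
Within a cell, each term of $I$ is multiplied by $(1+\zeta)/(1+c\zeta)^2\in[\frac{16}{25},\frac54]$, so $g'$ changes by at most $\frac5{16}\sqrt I$.
Hence $H$ stays above a third of its initial value, and every cell but the last contributes $\Omega(\tau)$ to Equation~\ref{eq:H}.
There are therefore $O(N^{1/10}\log N)$ cells.

We process the cells one at a time.
On each, the $w$-weighted sum of the Taylor polynomial is a linear combination of power sums.
After division by $L(\hat m)$, all quantities are bounded by fixed powers of $N$, so $O(\log N)$ bits suffice.
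The total cost is $N^{1/5}(\log N)^{O(1)}=O(N^{1/4})$.
\end{proof}

\paragraph{Analysis.}
The approximation $W_i$ may have a large relative error on unlikely continuations.
We show instead that its error is small compared with $R$, on every continuation.

\begin{lem}\label{lem:local}
For every $y$ of length at most $3B_i$,
\[
Q_i(y)+\delta_iR(y)\le W_i(y)\le Q_i(y)+3\delta_iR(y).
\]
Moreover, the Taylor coefficients in $W_i(y)$ can be updated in $O(1)$ operations per bit of $y$, accurately enough to give $W_i(y)$ with relative error $O(\delta_i)$.
\end{lem}
\begin{proof}
Write $n=n_i$ and $B=B_i$.
For $u\in[0,v(k)]$, the norm $\|f\|_u:=\sum_{j\ge0}|f^{(j)}(u)|B^{-j}/j!$ is submultiplicative.
Let $p:=q_{0,0}(u)\in[0,1]$.
For $t\le s\le3B$ we have $q_{s,t}(u)=p+O(B/n)$, and the Taylor coefficients of $q_{s,t}$ at $u$ of order $j\ge1$ have modulus at most $4(2s/n)^{j-1}\le4$.
So, for an absolute constant $c>0$,
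\[
\|q_{s,t}\|_u\le p+c/B,\qquad\|1-q_{s,t}\|_u\le1-p+c/B .
\]
Binomial probabilities are at most $1$. Therefore, if $y$ has length $s$ and $t$ ones,
\begin{equation}\label{eq:norm}
\|\ell_y\|_u\le(p+c/B)^{s-t}(1-p+c/B)^t\le(1+2c/B)^{3B}\binom st^{-1}=O(B)\,R(y).
\end{equation}

Let $T_y$ be the Taylor polynomial of $\ell_y$ at $v_0$ of degree $30$. There are three sources of error.
\begin{itemize}
\item Where $|v-v_0|\le n^{-3/8}$, we have $|\ell_y-T_y|\le(Bn^{-3/8})^{31}\|\ell_y\|_{v_0}=O(n^{-29/8})R(y)$.
\item Elsewhere, Equation~\ref{eq:norm} at $u=v$ and $u=v_0$ gives $|\ell_y|+|T_y|=O(B^{31})R(y)$. By Lemma~\ref{lem:like}(b), this region has posterior probability at most $n^7\exp(-n^{1/4}/2)$.
\item The errors in the $\nu_j$ contribute $O(n^{-11}B^{31})R(y)=O(n^{-13/4})R(y)$.
\end{itemize}
For large $K$ the total error is at most $n^{-3}R(y)$, which proves the inequalities.

To append a bit, multiply $T_y$ by the series of one more factor and truncate at degree $30$.
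In floating point with unit roundoff $\eta$, the accumulated error in norm is $O(B\eta)$ times the product $(p+c/B)^{s-t}(1-p+c/B)^t$ in Equation~\ref{eq:norm}.
The resulting error in $W_i(y)$ is $O(B^{32}\eta)R(y)$.
For $\eta\le n^{-14}$ this is $O(\delta_i^2)R(y)=O(\delta_i)W_i(y)$.
\end{proof}

We can now prove the main result.
The remaining difficulty is that $C_i$ divides by $W_{i-1}(y_{i-1})$, which may greatly exceed $Q_{i-1}(y_{i-1})$.
The Laplace term in $C_{i-1}$ has already paid for this excess.

\begin{thm}\label{thm:main}
For every tractable prior $w$ and every $0<\eps\le1$, the Blockwise Sub-Alphabet distribution has a finite-precision implementation $\xi$ with $\xi\ge2^{-\eps}\xi_w$.
Hence, for all $\cA\subseteq\cX$, all $n$ and all $x_{1:n}\in\cA^n$,
\[
-\log_2\xi(x_{1:n})\le\log_2\binom{|\cX|}{|\cA|}+\log_2\frac1{w_{|\cA|}}+\eps-\log_2\rho_{\cA}(x_{1:n}).
\]
It uses $O(1)$ word operations per symbol in the worst case, $O(1)$ working words besides the counts, and a precomputed read-only table of $O(1/\eps)$ words.
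\end{thm}
\begin{proof}
First ignore rounding.
Let $\hat p_i$ and $p_i$ be the probabilities of the first $n_i$ pattern bits under Definition~\ref{def:block} and under $Q$.
Let $\gamma_i:=\prod_{j<i}(1+3\delta_j)^{-1}$.
We claim that, for every prefix $y$ of $y_i$,
\begin{equation}\label{eq:inv}
\hat p_i\,C_i(y)\ge\gamma_{i+1}\,p_i\,W_i(y).
\end{equation}
For $i=1$ this follows from $\hat p_1=p_1$ and Lemma~\ref{lem:local}.
For $i>1$, the claim for the whole of block $i-1$ gives
\[
\hat p_i\ge\gamma_i\,p_{i-1}W_{i-1}(y_{i-1})\ge\gamma_i\,p_i .
\]
Apply the first bound to the first term of $C_i$, and the second bound to the second term.
Since $B_{i-1}+B_i\le3B_{i-1}$, Lemma~\ref{lem:local} gives
\begin{align*}
\hat p_iC_i(y)&\ge\gamma_{i+1}\big(p_{i-1}W_{i-1}(y_{i-1}y)+3\delta_ip_iR(y)\big)\\
&\ge\gamma_{i+1}\,p_i\big(Q_i(y)+3\delta_iR(y)\big)\ \ge\ \gamma_{i+1}\,p_iW_i(y).
\end{align*}
This proves Equation~\ref{eq:inv}.
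As $W_i\ge Q_i$ and $\sum_i\delta_i=O(N_0^{-2})$, the pattern distribution is at least $e^{-O(N_0^{-2})}Q$.

Next we describe the schedule.
The table holds $\alpha_{n,k}=1-(2+k/n)\E v$ for $1\le k\le n<n_2$, found by Lemma~\ref{lem:moments} with $N=2N_0$, and a value of $v_0$ for each state at time $n_1$.
It has $O(N_0^2)=O(1/\eps)$ entries.
During block $i$, the coder does three things.
\begin{enumerate}
\item It updates the Taylor coefficients and Laplace probabilities for $W_{i-1}$ and $W_i$. In block $1$, it updates $Q_1$ from the table in place of $W_{i-1}$.
\item It runs Lemma~\ref{lem:moments} on the state at time $n_i$, with $N=n_i$, and converts the result to the $\nu_j$.
\item It computes $\bar v(k/n)$ for that state to within $1/n$ by bisection. Since $k/n$ changes by $O(n^{-3/4})$ in a block, this value, clipped to the required interval, serves as the next $v_0$.
\end{enumerate}
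The first task takes $O(1)$ operations per symbol.
The others take $O(B_i)$ operations in all, which are spread evenly over the block.
All three use $O(1)$ words.

Finally we account for rounding.
If $\hat\alpha\in[0,1]$ is within $\eta$ of an intended escape probability, we use $(\hat\alpha+\eta)/(1+2\eta)$.
This gives each outcome at least $1/(1+2\eta)$ times its intended probability.
Apply this first to the table entries, with $\eta=O(N_0^{-11})$.
Then apply it to the conditional probabilities of each $C_i$.
By Lemma~\ref{lem:local}, at time $n$ these are ratios of positive numbers known to relative error $O(n^{-3})$, so $\eta=O(n^{-3})$.
The errors sum to $O(N_0^{-2})$.

The whole loss against $Q$ is thus $O(N_0^{-2})=O(\eps/K^2)\le\eps/2$ bits.
Adding the $\eps/2$ bits spent on Equation~\ref{eq:floor} and applying Lemma~\ref{lem:escape} finishes the proof.
\end{proof}

\begin{cor}\label{cor:all}
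For $r:\{1,\dots,D\}\to\mathbb R$, the following are equivalent.
\begin{enumerate}
\item[(i)] Some coding distribution has overhead $r$.
\item[(ii)] $\sum_{m=1}^D\binom Dm2^{-r(m)}\le1$.
\item[(iii)] For every $0<\eps\le1$, overhead $r+\eps$ is attained with $O(1)$ word operations per symbol in the worst case, $O(|\cA|)$ working words, and a read-only table of $O(D+1/\eps)$ words. The implied constants are absolute.
\end{enumerate}
\end{cor}
\begin{proof}
Lemma~\ref{lem:kraft} shows that (i) implies (ii) and, letting $\eps\to0$, that (iii) implies (ii).
Given (ii), put $w_m:=\binom Dm2^{-r(m)}$. Normalizing $\xi_w$ gives (i).
For (iii), round each $w_m$ up to a multiple of $1/\lceil4D/\eps\rceil$ and normalize, at a cost of at most $\log_2(1+\eps/4)\le\eps/2$ bits.
The power sums of the resulting prior can be stored exactly in $O(D)$ words.
Now apply Theorem~\ref{thm:main} with $\eps/2$.
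\end{proof}

\paragraph{Discussion.}
With $\eps=1/D$, Corollary~\ref{cor:all} says that constant time costs at most $1/|\cX|$ bits of overhead on the entire sequence.
The table is then of the same order of size as the list of values of $r$.
It does not depend on the data, so all contexts of a context model can share it.

A table of size $O(1)$ already suffices for a strong bound.
Take $\eps=1$ and the tractable prior $w_m=2^{-i}/((i+1)(i+2))$ for $2^i\le m<2^{i+1}$.
With $O(1)$ time per symbol and $O(|\cA|)$ total space, the resources used by \citet{vh}, Theorem~\ref{thm:main} replaces Equation~\ref{eq:vh} by
\[
\log_2\binom{|\cX|}{|\cA|}+\log_2|\cA|+2\log_2(2+\log_2|\cA|)+1 .
\]

A fixed number of moments has also been used by \citet{rb}, to bound the wealth of a mixture of betting strategies from below at constant cost per round.
Coding requires a normalized distribution that bounds the mixture from above, up to a factor near $1$. The Laplace terms in Definition~\ref{def:block} provide this.

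\section{Numerical Comparison}

Table~\ref{tbl} evaluates the guarantees in the three settings studied by \citet{vh}.
The entries come from the formulas and are not simulation results.
The gain is largest in the last row, the setting in which they found their method to fall behind sub-alphabet weighting.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$|\cA|$ & $|\cX|$ & Equation~\ref{eq:vh}, $n=100$ & Theorem~\ref{thm:rec}, $r_w$ & Theorem~\ref{thm:hyper}, uniform $w$\\
\hline\hline
5 & 26 & 30.1 & 21.2 & 20.7\\
10 & 256 & 86.6 & 64.7 & 66.0\\
18 & 26 & 91.3 & 28.6 & 25.3\\
\hline
\end{tabular}
\caption{\small Bounds on the overhead, in bits. The last two columns hold for every $n$.}
\label{tbl}
\end{table}

\section{Conclusion}

The length-independent overheads attainable against a Sequential Dirichlet Coder that knows the sub-alphabet are exactly those satisfying Equation~\ref{eq:kraft}.
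Each can be attained to within any $\eps>0$ in constant worst-case time per symbol, and for several common priors the mixture itself obeys an exact recursion of constant size.
The constants in Section~\ref{sec:block} are large, and we have not tried to optimize them.
A useful next step would be a rule as short as Definition~\ref{def:rec} with a proven guarantee under rounding.

\end{document}
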